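# Alternating Regret versus Standard Regret: The Exact Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Hait et al. (2025) showed that Hedge has $O(T^{1/3})$ alternating regret while Predictive Regret Matching$^+$ has $\Omega(\sqrt T)$, and later algorithms reduced the former rate to a constant. We ask what such improvements cost in standard regret. We prove that an algorithm with worst-case alternating regret $A$ must have standard regret $\Omega(T/(A+1))$. Thus every algorithm with $O(\sqrt T)$ standard regret has $\Omega(\sqrt T)$ alternating regret, and constant alternating regret forces linear standard regret.

We then determine the leading constant for every finite-dimensional decision set and every norm. For linear losses and $1\ll A\ll\sqrt T$, the best possible standard regret is $(1+o(1))\Gamma T/A$, where $\Gamma$ is the smallest range of a $1$-strongly convex regularizer. The same formula holds for Lipschitz convex losses when $\log T\ll A\ll \sqrt T$. We also give bounds that are uniform in the dimension, including the trade-off $\Theta(T\log d/A)$ for $d$ experts.

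## 1 Introduction

In Online Convex Optimization (OCO), a learner repeatedly chooses a point $x_t$ in a convex set $\mathcal X$ and is then shown a convex loss $f_t$. Standard regret compares $\sum_t f_t(x_t)$ with the loss of the best fixed point. It is the relevant guarantee for a player in a repeated game with simultaneous moves, and its optimal order is $\sqrt T$.

When two players move in turn, each move of the opponent is met by two consecutive decisions of the learner. The relevant guarantee is then *alternating regret*, which charges $f_t(x_t)+f_t(x_{t+1})$ (Wibisono et al., 2022). It can be $o(\sqrt T)$ even against an adversary. Cevher et al. (2023) proved this for linear losses on the simplex and the ball, and Hait et al. (2025) proved it for all bounded convex losses. Tao and Zheng (2026) and Zhang (2026) then found the minimax rates: $\Theta(\log d)$ for $d$ experts and $\Theta(d\log(1+T/d))$ for general OCO.

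These results optimize alternating regret alone. Two findings of Hait et al. (2025) suggest looking at both regrets together. They obtain $O(T^{1/3})$ alternating regret from Hedge with a learning rate for which the usual standard regret bound is only $O(T^{2/3})$. They also show that Predictive Regret Matching$^+$ (PRM$^+$), whose standard regret is $O(\sqrt T)$, has $\Omega(\sqrt T)$ alternating regret. In both cases the two rates multiply to $T$. This raises the following question.

> *Can one algorithm be good for both orders of play? If not, which pairs of guarantees are possible?*

**Contributions.** We show that the product $T$ is unavoidable, and we identify its coefficient.

- In Section 3, we give a short proof that no algorithm escapes the trade-off. The lower bound for PRM$^+$ is therefore shared by every algorithm with $O(\sqrt T)$ standard regret. We then state the main result: the optimal product of the two regrets is asymptotic to $\Gamma T$, where $\Gamma$ is the range of the best strongly convex regularizer.
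- In Section 4, we attain this constant for linear losses and for Lipschitz convex losses. The usual reduction from convex to linear losses fails for alternating regret, but the two classes turn out to have the same trade-off.
- In Section 5, we prove the matching lower bound. We also give a dimension-free reduction that bounds the trade-off in terms of the minimax standard regret at shorter horizons.

**Related Work.** To our knowledge, the joint guarantee has not been studied, and the known $\Omega(\sqrt T)$ alternating regret bounds for experts concern specific algorithms. Our lower bounds are adversarial. They do not limit analyses of self-play, such as those of Nan and Kroer (2026) and Nguyen et al. (2026).

Trade-offs between regrets to different *comparators* are well studied (Even-Dar et al., 2008; Koolen, 2013). Even-Dar et al. prove a product bound of order $T$ for a class of algorithms, and then circumvent it with algorithms outside the class. The product bound here holds for all algorithms.

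Srebro et al. (2011) and Gatmiry et al. (2025) show that a suitable regularizer gives minimax standard regret up to logarithmic and constant factors, respectively. In our problem the best regularizer determines the answer exactly.

Several of our tools are borrowed. Lemma 1 is a version of the martingale construction of Pisier (1975). Playing signs against the learner's deviation from a reference predictor is in the spirit of Cover (1965). The corrected potential in Section 4 is due to Zhang (2026) in the case of exponential weights; Tao and Zheng (2026) use a related one. We extend it to other potentials and take the correction as small as possible, which the sharp constant requires. Smoothing by convolution follows Abernethy et al. (2014), and regularized Gibbs measures like those of Section 4.2 are used for private optimization by Gopi et al. (2023).

## 2 Preliminaries

**General Notations.** Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with dual norm $\|\cdot\|_*$, and a compact convex set $\mathcal X$ of diameter $D>0$. Translating $\mathcal X$ changes no regret, so we assume $0\in\mathcal X$ when convenient. Let $\sigma(s)=\max_{x\in\mathcal X}\langle s,x\rangle$.

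A function $\psi:\mathcal X\to\mathbb R$ is *$\alpha$-strongly convex* if, for all $x,y\in\mathcal X$ and $\lambda\in[0,1]$,
$$\psi(\lambda x+(1-\lambda)y)\le\lambda\psi(x)+(1-\lambda)\psi(y)-\tfrac\alpha2\lambda(1-\lambda)\|x-y\|^2 .$$
A differentiable convex function $\varphi:\mathbb R^d\to\mathbb R$ is *$1$-smooth* if $\varphi(s+z)\le\varphi(s)+\langle z,\nabla\varphi(s)\rangle+\frac12\|z\|_*^2$ for all $s,z$. The convex conjugate of a $1$-smooth function is $1$-strongly convex on its domain (Zălinescu, 2002, Section 3.5).

### 2.1 Achievable Pairs of Regrets

We work with gains $g_t=-f_t$, and write $G_t=\sum_{\tau\le t}g_\tau$ and $g_0=g_{T+1}=0$. The decision $x_t\in\mathcal X$ depends on $g_1,\dots,g_{t-1}$, for $t\le T+1$. The two regrets are
$$\mathrm{Reg}=\sup_{\mathcal X}G_T-\sum_{t=1}^Tg_t(x_t),\qquad 
\mathrm{Reg}_{\rm Alt}=2\sup_{\mathcal X}G_T-\sum_{t=1}^T\big(g_t(x_t)+g_t(x_{t+1})\big).$$

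We consider three classes of losses.

- *Linear:* $g_t(x)=\langle g_t,x\rangle$ with $\|g_t\|_*\le1$. The $d$-expert problem is the simplex with the $\ell_1$ norm.
- *Lipschitz convex:* $f_t$ is convex and $1$-Lipschitz on $\mathcal X$.
- *Bounded convex:* $f_t:\mathcal X\to[-1,1]$ is convex.

A pair $(A,R)$ is *achievable at horizon $T$* if one algorithm, which may know $T$, guarantees $\mathrm{Reg}_{\rm Alt}\le A$ and $\mathrm{Reg}\le R$ on every sequence in the class. The zero sequence shows that $A,R\ge0$. Define
$$\mathcal R_T(A)=\inf\{R:(A,R)\text{ is achievable at horizon }T\}.$$
We write $V_n$ for the minimax standard regret of $n$ rounds with linear losses.

It suffices to consider deterministic algorithms. If a randomized algorithm meets both bounds in expectation on every fixed sequence, then by Jensen's inequality so does the algorithm that plays its mean decisions.

### 2.2 The Best Regularizer

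Define
$$\Gamma=\inf\Big\{\sup_{\mathcal X}\psi-\inf_{\mathcal X}\psi\ :\ \psi\text{ is $1$-strongly convex on }\mathcal X\Big\}.$$
This number is finite because all norms on $\mathbb R^d$ are equivalent. It is at least $D^2/8$, by strong convexity along a diameter. It is the constant in the familiar bound $V_n\le\sqrt{2\Gamma n}$ for Follow-the-Regularized-Leader (FTRL).

We need a dual description of $\Gamma$. A *tree* $\mathbf z$ of depth $n\geq 0$ consists of vectors $z_k=z_k(\epsilon_1,\dots,\epsilon_{k-1})\in\mathbb R^d$ for $k\le n$, where the $\epsilon_i$ are independent uniform signs. Let
$$\varphi(s)=\sup_{\mathbf z}\ \mathbb E\Big[\sigma\Big(s+\sum_k\epsilon_kz_k\Big)-\frac12\sum_k\|z_k\|_*^2\Big],\tag{1}$$
where the supremum is over trees of all finite depths.

**Lemma 1.** *The function $\varphi$ is convex and $1$-smooth, with $\varphi(0)=\Gamma$, $\ \sigma\le\varphi\le\sigma+\Gamma$, and $\nabla\varphi\in\mathcal X$ everywhere. For all $s,z$, the function $\theta\mapsto\varphi(s+\theta z)-\frac12\theta^2\|z\|_*^2$ is concave. The conjugate $\psi_\star=\varphi^*$ attains the infimum defining $\Gamma$.*

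The proof is in Appendix A.

## 3 The Trade-off between the Two Regrets

We begin with a one-dimensional argument that contains the main idea of the lower bound. Suppose the learner deviates from a reference decision by $e_t\in\mathbb R$, and the adversary picks the sign $\xi_t\in\{\pm1\}$ with $\xi_te_t=-|e_t|$. This single rule makes the deviation unprofitable for *both* regrets. Indeed, with $\xi_0=0$ we also have $(\xi_{t-1}+\xi_t)e_t\le0$, and summing gives
$$\sum_{t=1}^\tau\xi_te_t\le0,\qquad\sum_{t=1}^\tau\xi_t(e_t+e_{t+1})\le\xi_\tau e_{\tau+1}.\tag{2}$$

**Theorem 2.** *If $(A,R)$ is achievable at horizon $T$ for linear losses, then*
$$(A+D/2)\,R\ \ge\ D^2T/8 .$$

*Proof.* First let $\mathcal X=[-1,1]$ and $m=\lfloor A\rfloor+1$. Use the reference $x_t^\star=G_{t-1}/m$ and the deviation $e_t=x_t-x_t^\star$. The adversary plays $g_t=\xi_t$ as above until $|G_t|=m$, and plays $0$ afterwards.

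Suppose $|G_\tau|=m$ is reached at a time $\tau\le T$. Then $x^\star_{\tau+1}=\xi_\tau$, so $\xi_\tau e_{\tau+1}\le0$. By (2),
$$\sum_{t\le\tau}g_t(x_t+x_{t+1})\le\frac1m\sum_{t\le\tau}(G_t^2-G_{t-1}^2)=m .$$
This gives $\mathrm{Reg}_{\rm Alt}\ge m>A$, which is impossible.

Hence $|G_t|<m$ throughout. By (2), $\sum_tg_tx_t\le\sum_tg_tG_{t-1}/m=(G_T^2-T)/(2m)$. Therefore
$$R\ge|G_T|-\frac{G_T^2}{2m}+\frac T{2m}\ge\frac T{2(A+1)} .$$

For general $\mathcal X$, choose $v$ with $\|v\|_*=1$ such that $\langle v,\mathcal X\rangle$ is an interval of length $D$. Gains in $\{0,\pm v\}$ reproduce the game above with both regrets multiplied by $D/2$. ∎

**Corollary 3.** *On any fixed $\mathcal X$, an algorithm with $O(\sqrt T)$ standard regret has $\Omega(\sqrt T)$ worst-case alternating regret. An algorithm with bounded alternating regret has $\Omega(T)$ worst-case standard regret.*

The first statement covers Regret Matching (Hart and Mas-Colell, 2000), RM$^+$ (Tammelin et al., 2015) and PRM$^+$ (Farina et al., 2021). The second covers the expert algorithms of Tao and Zheng (2026) and Zhang (2026). No modification can make them no-regret in the standard sense while keeping their alternating regret bounded.

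Our main theorem gives the exact constant.

**Theorem 4.** *Fix $\mathcal X$ and $\|\cdot\|$, and let $A_T\to\infty$.*

1. *For linear losses, and hence for Lipschitz convex losses, $\liminf_T A_T\mathcal R_T(A_T)/T\ge\Gamma$.*
2. *If $A_T=o(\sqrt T)$, then for linear losses*
$$\mathcal R_T(A_T)=(1+o(1))\,\frac{\Gamma T}{A_T}.$$
3. *If $A_T=o(\sqrt T)$ and $A_T/\log T\to\infty$, the same formula holds for Lipschitz convex losses.*

For the Euclidean unit ball, and for two experts, $\Gamma=1/2$. For $d$ experts, negative entropy gives $\Gamma\le\log d$. Moreover, $\Gamma/\log d\to1$ as $d\to\infty$, by $V_n\le\sqrt{2\Gamma n}$ and the classical lower bound for experts (Cesa-Bianchi and Lugosi, 2006, Theorem 3.7).

The constant is not the one that governs standard regret alone. On $[-1,1]$ we have $V_n^2/(2n)\to1/\pi$ (Cover, 1965), which is smaller than $\Gamma=1/2$. So the FTRL bound can be improved for standard regret, but its constant cannot be improved for the trade-off.

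Theorem 4 fixes the dimension. The next result has absolute constants.

**Theorem 5.** *Let $T\ge2$.*

1. *For $d\ge2$ experts and $20\log d\le A\le\sqrt{T\log d}$, we have $\mathcal R_T(A)=\Theta(T\log d/A)$.*
2. *For bounded convex losses and $40d\log T\le A\le\sqrt{dT\log T}$, we have $\mathcal R_T(A)=O(dT\log T/A)$ on every $\mathcal X\subset\mathbb R^d$, and $\mathcal R_T(A)=\Omega(dT/A)$ on $[-1,1]^d$.*

In particular, Hedge as tuned by Hait et al. (2025) is Pareto optimal up to constants. Its two regrets are $O(T^{1/3}\log^{2/3}d)$ and $O(T^{2/3}\log^{1/3}d)$ for $T\ge\log d$.

Theorems 4 and 5 follow from the next two sections by choosing parameters; see Appendix B.

## 4 An Algorithm Attaining the Trade-off

We treat all loss classes at once. Let $\mathcal E$ be either $\mathbb R^d$, viewed as linear functions on $\mathcal X$, or the space of bounded measurable functions on $\mathcal X$. Let $\mathcal B\subset\mathcal E$ be convex and symmetric, and suppose every gain is a concave element of $\mathcal B$. The algorithm uses a potential $\Phi$ with the following properties.

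**Assumption 1.** *The function $\Phi:\mathcal E\to\mathbb R$ is convex, and is $C^4$ on finite-dimensional subspaces. There are $\eta>0$ and $\kappa\in(0,1/5]$ such that, for every concave $s\in\mathcal E$ and every $g\in\mathcal B$:*

*(a) $\nabla^2\Phi(s)[g,g]\le\eta$.*

*(b) For all $h\in\mathcal E$,*
$$|\nabla^3\Phi(s)[g,h,h]|\le\kappa\nabla^2\Phi(s)[h,h],\qquad|\nabla^4\Phi(s)[g,g,h,h]|\le\kappa^2\nabla^2\Phi(s)[h,h].$$

*(c) There are random variables $X\in\mathcal X$ and $r_1,r_2\in\mathbb R$, with $\mathbb Er_i=0$ and $|r_i|\le\kappa^i$, such that for all $h\in\mathcal E$,*
$$\nabla\Phi(s)[h]=\mathbb E[h(X)],\quad\nabla^2\Phi(s)[g,h]=\mathbb E[r_1h(X)],\quad\nabla^3\Phi(s)[g,g,h]=\mathbb E[r_2h(X)].$$

> **Algorithm 1: Minimally corrected potential method**
>
> **Input:** $\Phi$ satisfying Assumption 1. Set $c=1/(2-5\kappa)$ and $s_0=g_0=0$.
>
> **For** $t=1,2,\dots$:
> 1. Take $(X,r_1,r_2)$ from (c) for the pair $(s_{t-1},g_{t-1})$.
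> 2. Play $x_t=\mathbb E[(1+2cr_1-cr_2)X]$.
> 3. Observe $g_t$ and set $s_t=s_{t-1}+g_{t-1}+g_t$.

Since $c\le1$ and $\kappa\le1/5$, the weight $1+2cr_1-cr_2$ is positive. It has mean one, so $x_t\in\mathcal X$. The analysis below needs $c>1/2$ to control alternating regret, and it pays about $2c\eta T$ in standard regret. This is why we keep $c$ close to $1/2$.

**Theorem 6.** *Suppose Assumption 1 holds, and $\Phi(2G_T)-\Phi(0)\ge2\sup_{\mathcal X}G_T-A_0$ for every gain sequence. Then Algorithm 1 guarantees*
$$\mathrm{Reg}_{\rm Alt}\le A_0,\qquad\mathrm{Reg}\le A_0/2+(1+7\kappa)\eta T .$$

*Proof.* Define the linear functional
$$\Lambda_{t+1}(h)=\nabla\Phi(s_t)[h]+2c\nabla^2\Phi(s_t)[g_t,h]-c\nabla^3\Phi(s_t)[g_t,g_t,h].$$
By (c) and Jensen's inequality, $g(x_t)\ge\Lambda_t(g)$ for every concave $g\in\mathcal E$.

*Alternating regret.* Let $\Psi(s,g)=\Phi(s)-c\nabla^2\Phi(s)[g,g]$, which is even in $g$. Fix $t\le T+1$, and for $\theta\in[0,1]$ put
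$$h=g_{t-1}+g_t,\qquad v_\theta=g_{t-1}-\theta h,\qquad\chi(\theta)=\Psi(s_{t-1}+\theta h,\,v_\theta).$$
The function $s_{t-1}+\theta h$ is concave, and $v_\theta=(1-\theta)g_{t-1}-\theta g_t\in\mathcal B$. With derivatives taken at $s_{t-1}+\theta h$, property (b) gives
$$\begin{aligned}\chi''(\theta)&=(1-2c)\nabla^2\Phi[h,h]+4c\nabla^3\Phi[v_\theta,h,h]-c\nabla^4\Phi[v_\theta,v_\theta,h,h]\\&\le\big(1-c(2-4\kappa-\kappa^2)\big)\nabla^2\Phi[h,h]\le0 .\end{aligned}$$
Hence
$$\Psi(s_t,g_t)-\Psi(s_{t-1},g_{t-1})=\chi(1)-\chi(0)\le\chi'(0)=\Lambda_t(g_{t-1}+g_t).$$
Summing over $t\le T+1$ and using $s_{T+1}=2G_T$, we obtain
$$\sum_{t=1}^T(\Lambda_t+\Lambda_{t+1})(g_t)\ge\Phi(2G_T)-\Phi(0)\ge2\sup_{\mathcal X}G_T-A_0 .\tag{3}$$
This proves the first bound.

*Standard regret.* By (a), (b) and polarization, for $u,v,w\in\mathcal B$ and concave $s$,
$$|\nabla^2\Phi(s)[u,v]|\le\eta,\qquad|\nabla^3\Phi(s)[u,v,w]|\le\kappa\eta .$$
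Let $Q=\nabla^2\Phi(s_{t-1})$. Then $\nabla^2\Phi(s_{t-1}+\theta h)[u,v]$ differs from $Q[u,v]$ by at most $2\theta\kappa\eta$. Integrating over $\theta$ gives
$$\nabla\Phi(s_t)[g_t]-\nabla\Phi(s_{t-1})[g_t]\le Q[g_t,g_t]+Q[g_t,g_{t-1}]+2\kappa\eta .$$
Since $\frac12\le c\le\frac12+\frac52\kappa\le 1$, it follows that
$$\begin{aligned}(\Lambda_{t+1}-\Lambda_t)(g_t)&\le Q[g_t,g_t]+(1-2c)Q[g_t,g_{t-1}]+2c\eta+(2+2c)\kappa\eta\\&\le(4c+4\kappa)\eta\le2(1+7\kappa)\eta .\end{aligned}$$
Subtracting the sum of these inequalities from (3) and dividing by two proves the second bound. ∎

### 4.1 The Linear Case

The potential $\varphi$ has the right range and smoothness, but it need not satisfy (b) or (c). Convolution with an exponential-tailed kernel supplies both.

**Corollary 7.** *For every $\delta>0$ there is $C=C(\delta,\mathcal X,\|\cdot\|)$ such that, for all $0<\eta\le1/C$ and all $T$, the following pair is achievable for linear losses:*
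$$A=\frac{\Gamma+\delta}\eta,\qquad R=\frac A2+(1+C\eta)\eta T .$$

*Proof.* Let $\mathcal B$ be the dual unit ball. Let $Z$ have density $p(y)\propto\exp\big(-\sqrt{1+\|y\|_2^2/b^2}\big)$, with $b$ small enough that $\frac12\mathbb E\|Z\|_*^2\le\delta$. Each derivative of $p$ is bounded by a constant multiple of $p$. In particular, there is $K$ with $|\nabla p[g]|\le Kp$ and $|\nabla^2p[g,g]|\le K^2p$ for all $g\in\mathcal B$. Define
$$\Phi(s)=\frac1\eta\,\mathbb E\,\varphi(\eta s+Z).$$

Since $\nabla\varphi$ is Lipschitz, its weak derivative $\nabla^2\varphi$ is a bounded function, and $0\le\nabla^2\varphi[h,h]\le\|h\|_*^2$ almost everywhere. Thus
$$\nabla\Phi(s)[h]=\int\langle h,\nabla\varphi(y)\rangle\,p(y-\eta s)\,dy,\qquad
\nabla^2\Phi(s)[h,h]=\eta\int\nabla^2\varphi(y)[h,h]\,p(y-\eta s)\,dy .$$
The second formula gives (a). Now differentiate both formulas once and twice in the direction $g$, placing the derivatives on $p$. The second has a nonnegative integrand, so it yields (b) with $\kappa=K\eta$. The first yields (c) with
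$$X=\nabla\varphi(\eta s+Z),\qquad r_1=-\eta\frac{\nabla p(Z)[g]}{p(Z)},\qquad r_2=\eta^2\frac{\nabla^2p(Z)[g,g]}{p(Z)} .$$

Finally, $\mathbb EZ=0$. Jensen's inequality gives $\Phi\ge\sigma$, and smoothness gives $\Phi(0)\le(\Gamma+\delta)/\eta$. Theorem 6 now applies, with $C=7K$. ∎

The correction is unnecessary when $A\gg T^{1/3}$. Plain FTRL with this potential plays $x_t=\nabla\Phi(2G_{t-1})$, and $\langle g_t,x_t+x_{t+1}\rangle$ is the trapezoid rule for $\Phi(2G_t)-\Phi(2G_{t-1})$. The error is $O(K\eta^2)$ per round, as in the commutator argument of Wibisono et al. (2022) and Hait et al. (2025). Also $\langle g_t,x_{t+1}-x_t\rangle\le2\eta$. So FTRL meets both bounds up to an additive $O(K\eta^2T)$.

### 4.2 The Lipschitz Convex Case

For a probability measure $\mu$ on $\mathcal X$ and $\gamma>0$, consider
$$\Phi(s)=\frac1\gamma\log\int e^{\gamma s}\,d\mu,\qquad dP_s\propto e^{\gamma s}\,d\mu .\tag{4}$$
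Uniform distributions and volumes below are taken in the affine hull of $\mathcal X$.

**Lemma 8.** *Suppose $\sup g-\inf g\le\omega$ for all $g\in\mathcal B$, and $\gamma\le1/(10\omega)$. Then (4) satisfies (b) and (c) with $\kappa=2\gamma\omega$, and $\nabla^2\Phi(s)[g,g]=\gamma\mathrm{Var}_{P_s}(g)$. If $\mu$ has density at least $e^{-M}$ relative to the uniform distribution, then the condition on $A_0$ in Theorem 6 holds with $A_0=(M+d\log T)/\gamma+2\omega$.*

*Proof.* Take expectations under $P_s$ and write $\bar g=g-\mathbb Eg$. The derivatives of $\Phi$ are scaled cumulants:
$$\nabla^2\Phi[g,h]=\gamma\mathbb E[\bar g\bar h],\qquad\nabla^3\Phi[u,v,w]=\gamma^2\mathbb E[\bar u\bar v\bar w],$$
$$\nabla^4\Phi[g,g,h,h]=\gamma^3\big(\mathbb E[\bar g^2\bar h^2]-\mathbb E[\bar g^2]\,\mathbb E[\bar h^2]-2\,\mathbb E[\bar g\bar h]^2\big).$$
Since $|\bar g|\le\omega$, these give (b). They give (c) with $X\sim P_s$, $\ r_1=\gamma\bar g(X)$ and $r_2=\gamma^2(\bar g(X)^2-\mathbb E\bar g^2)$.

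For $u\in\mathcal X$, the set $(1-\frac1T)u+\frac1T\mathcal X$ has $\mu$-measure at least $e^{-M}T^{-d}$. On this set, concavity gives $G_T\ge G_T(u)-\omega$. Since $\Phi(0)=0$, the value of $A_0$ follows. ∎

To obtain the constant $\Gamma$, we put the best regularizer into the prior.

**Corollary 9.** *For $\eta>0$ and $0<\gamma\le1/(10D)$, the following pair is achievable for Lipschitz convex losses:*
$$A=\frac\Gamma\eta+\frac{d\log T}\gamma+2D,\qquad R=\frac A2+(1+14\gamma D)\eta T .$$

*Proof.* Let $\mathcal B$ consist of all $1$-Lipschitz functions, and let $d\mu\propto e^{-\gamma\psi_\star/\eta}dx$. Lemma 8 applies with $\omega=D$ and $M=\gamma\Gamma/\eta$. It remains to prove (a), for which we use the argument of Maurey (1991).

For concave $s$, the measure $P_s$ has a density $e^{-W}$, where $W$ is $\alpha$-strongly convex with $\alpha=\gamma/\eta$. For $g\in\mathcal B$, $\lambda>0$ and $x,y\in\mathcal X$,
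$$\frac{\lambda g(x)-W(x)}2+\frac{-\lambda g(y)-W(y)}2\le\frac\lambda2\|x-y\|-\frac\alpha8\|x-y\|^2-W\Big(\frac{x+y}2\Big)\le\frac{\lambda^2}{2\alpha}-W\Big(\frac{x+y}2\Big).$$
The Prékopa–Leindler inequality states that nonnegative measurable functions with $F_0(\frac{x+y}2)^2\ge F_+(x)F_-(y)$ for all $x,y$ satisfy $(\int F_0)^2\ge\int F_+\int F_-$. It gives $\mathbb Ee^{\lambda g}\,\mathbb Ee^{-\lambda g}\le e^{\lambda^2/\alpha}$. Letting $\lambda\to0$ yields $\mathrm{Var}_{P_s}(g)\le\eta/\gamma$, which is (a). ∎

### 4.3 The Expert and Bounded Convex Cases

**Corollary 10.** *Let $0<\eta\le1/20$. The pair $(A,\ A/2+3\eta T)$ is achievable with $A=(\log d)/\eta$ for $d$ experts, and with $A=(d\log T)/\eta+4$ for bounded convex losses.*

*Proof.* Use (4) with $\gamma=\eta$, and let $\mathcal B$ consist of the measurable functions with values in $[-1,1]$. Variances are at most $1$, so Assumption 1 holds with $\kappa=4\eta$. For experts, take $\mu$ uniform on the vertices, so that $\Phi(2G_T)\ge2\sup G_T-(\log d)/\eta$. For bounded convex losses, take $\mu$ uniform on $\mathcal X$ and use Lemma 8. ∎

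## 5 Lower Bounds

All losses in this section are linear.

### 5.1 The Sharp Constant

The adversary follows a nearly optimal tree in (1). At each node it runs the walk from Theorem 2 in the direction of that node. If the walk reaches a leaf, the learner has large alternating regret. If the learner keeps it from reaching a leaf, the learner pays standard regret at a fixed rate.

**Theorem 11.** *For every $\delta>0$ there is $C=C(\delta,\mathcal X,\|\cdot\|)$ with the following property. For every $\eta>0$, every $T$ and every algorithm, some sequence gives*
$$\mathrm{Reg}_{\rm Alt}\ge\frac{\Gamma-\delta}\eta-C\qquad\text{or}\qquad\mathrm{Reg}\ge(1-C\eta)\eta T-\frac\delta{2\eta}.$$

*Proof.* By Lemma 1, there is a tree of some depth $n\ge1$ whose value in (1) at $s=0$ exceeds $\Gamma-\delta$. The value is continuous in the finitely many nodes, so we may assume that every node is nonzero. Put
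$$S_k=\sum_{i\le k}\epsilon_iz_i,\qquad U_k=\mathbb E\Big[\sigma(S_n)-\frac12\sum_{i>k}\|z_i\|_*^2\ \Big|\ \epsilon_1,\dots,\epsilon_k\Big].$$
Then $U_0\ge\Gamma-\delta$ and $U_n=\sigma(S_n)$. Also $U_k\le\varphi(S_k)$, because each subtree is admissible in (1). Since $\epsilon_k$ is a uniform sign,
$$U_k=U_{k-1}+\epsilon_kb_k+\tfrac12\|z_k\|_*^2$$
for some $b_k$ that depends only on $\epsilon_1,\dots,\epsilon_{k-1}$.

*The adversary.* Play is divided into phases $k=1,\dots,n$, and phase $k$ determines $\epsilon_k$. At its start, set
$$m=\Big\lceil\frac{\|z_k\|_*}{2\eta}\Big\rceil,\qquad w=\frac{z_k}{2\eta m},\qquad q(\theta)=U_{k-1}+\theta b_k+\tfrac12\theta^2\|z_k\|_*^2 .$$
Then $1-4\eta/\|z_k\|_*\le\|w\|_*^2\le1$. The numbers $q(\pm1)$ are the two possible values of $U_k$.

Number the rounds of the phase $1,2,\dots$, and let $\theta_0=0$. In round $t$, define the reference value and the deviation
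$$y_t=\frac{q'(\theta_{t-1})}{2\eta m},\qquad e_t=\langle w,x_t\rangle-y_t .$$
The adversary chooses $\xi_t\in\{\pm1\}$ with $\xi_te_t=-|e_t|$, plays $g_t=\xi_tw$, and sets $\theta_t=\theta_{t-1}+\xi_t/m$. The phase ends at the first $\tau$ with $|\theta_\tau|=1$, and then $\epsilon_k=\theta_\tau$. After phase $n$, all gains are zero.

During phase $k$, the total gain vector $G$ since the start of the game satisfies $2\eta G=S_{k-1}+\theta_tz_k$. Since $q$ is quadratic,
$$\xi_ty_t=\frac{q(\theta_t)-q(\theta_{t-1})}{2\eta}-\eta\|w\|_*^2,\qquad
\xi_t(y_t+y_{t+1})=\frac{q(\theta_t)-q(\theta_{t-1})}\eta .\tag{5}$$
Here $y_{\tau+1}$ and $e_{\tau+1}$ are defined using the $q,m,w$ of the phase that has just ended.

*Case 1: all phases end by time $T$.* By (2) and (5), the gains of phase $k$ contribute
$$\sum_{t=1}^\tau\langle g_t,x_t+x_{t+1}\rangle\le\frac{U_k-U_{k-1}}\eta+|e_{\tau+1}| .$$
Because $0\in\mathcal X$ and $2\eta m\ge\|z_k\|_*$, we have $|e_{\tau+1}|\le D+|b_k|/\|z_k\|_*+\|z_k\|_*$. These errors sum to at most a constant $C$ that depends only on the tree and on $\mathcal X$. As $2\sigma(G_T)=U_n/\eta$,
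$$\mathrm{Reg}_{\rm Alt}\ge\frac{U_n}\eta-\frac{U_n-U_0}\eta-C\ge\frac{\Gamma-\delta}\eta-C .$$

*Case 2: after round $T$, phase $k$ is unfinished and at position $\theta\in(-1,1)$.* Enlarge $C$ so that $C\ge4/\|z\|_*$ for every node $z$. Summing the first relations in (2) and (5) over the phases gives
$$\sum_{t=1}^T\langle g_t,x_t\rangle\le\frac{q(\theta)-U_0}{2\eta}-(1-C\eta)\eta T .$$
The function $\vartheta\mapsto\varphi(S_{k-1}+\vartheta z_k)-q(\vartheta)$ is concave by Lemma 1. It is nonnegative at $\vartheta=\pm1$, because $U_k\le\varphi(S_k)$. It is therefore nonnegative at $\theta$, so
$$q(\theta)\le\varphi(2\eta G_T)\le2\eta\,\sigma(G_T)+\Gamma .$$
Hence $\mathrm{Reg}\ge(1-C\eta)\eta T-(\Gamma-U_0)/(2\eta)$, and $\Gamma-U_0\le\delta$. ∎

### 5.2 A Dimension-Free Reduction

The constant $C$ above depends on the geometry of the problem. The next bound has only absolute constants. It converts an algorithm with both guarantees into a standard learner for a shorter game.

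**Theorem 12.** *If $(A,R)$ is achievable at horizon $T$, then for every $1\le n\le T$,*
$$V_n\le2A+\frac{4nR}T+2D .$$

*Proof.* Let $m=\lfloor T/n\rfloor$ and $\rho=1-1/m$. Given the gains $z_1,\dots,z_n$ of an $n$-round game, set $h_{km}=z_k/2$ for $k\le n$, and $h_t=0$ otherwise. Feed the algorithm the damped oscillation
$$g_t=h_t-\rho g_{t-1}.$$
These gains are admissible: since $\rho^m\le1/e$, we have $\|g_t\|_*\le\frac12\sum_{i\ge0}\rho^{im}\le1$. The decision $x_{km}$ depends only on $z_1,\dots,z_{k-1}$, so it can be played in round $k$ of the short game.

Let $H=\sum_{t\le T}h_t$. Then $(1+\rho)G_T=H+\rho g_T$, and
$$\begin{aligned}\rho\,\mathrm{Reg}_{\rm Alt}+(1-\rho)\mathrm{Reg}&=\sigma(H+\rho g_T)-\rho\langle g_T,x_{T+1}\rangle-\sum_{t\le T}\langle h_t,x_t\rangle\\&\ge\sigma(H)-\sum_{t\le T}\langle h_t,x_t\rangle-D .\end{aligned}$$
The inequality follows by evaluating $H+\rho g_T$ at a maximizer of $H$. The last expression is half the regret of the short game, minus $D$. The left side is at most $A+R/m\le A+2nR/T$. ∎

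## 6 Conclusion and Open Problems

Reducing alternating regret below $\sqrt T$ raises standard regret by the same factor. The optimal product is asymptotic to $T$ times the range of the best strongly convex regularizer, for linear and Lipschitz convex losses alike.

Two questions remain. When $A=\Theta(\sqrt T)$, the lower bound of Theorem 4 still holds, but the term $A/2$ in our upper bounds is no longer negligible. We do not know the exact curve in this window, even for two experts. For bounded convex losses, the two bounds in Theorem 5 differ by a factor of $\log T$.

## Appendix A. Omitted Details in Section 2

*Proof of Lemma 1.* Let $\psi$ be bounded and $1$-strongly convex, normalized so that $\sup\psi=0$. Then $\psi^*\ge\sigma$, and $\psi^*(0)$ is the range of $\psi$. For $x,y\in\mathcal X$, strong convexity at the midpoint gives
$$\tfrac12\big(\langle s+z,x\rangle-\psi(x)+\langle s-z,y\rangle-\psi(y)\big)\le\psi^*(s)+\tfrac12\|z\|_*\|x-y\|-\tfrac18\|x-y\|^2 .$$
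Hence $F=\psi^*$ satisfies
$$\tfrac12\big(F(s+z)+F(s-z)\big)\le F(s)+\tfrac12\|z\|_*^2 .\tag{6}$$
Applying (6) level by level shows that every tree has value at most $\psi^*(0)$ at $s=0$. Therefore $\varphi(0)\le\Gamma$.

The empty tree gives $\varphi\ge\sigma$, and subadditivity of $\sigma$ gives $\varphi\le\sigma+\varphi(0)$. As a finite-valued supremum of convex functions, $\varphi$ is convex and continuous.

Any two trees can be padded with zeros to the same depth and joined under a root $z$. This shows that $F=\varphi$ also satisfies (6). Thus $\theta\mapsto\varphi(s+\theta z)-\frac12\theta^2\|z\|_*^2$ is continuous and midpoint concave, hence concave. Together with convexity, this makes $\varphi$ differentiable along every line, and therefore differentiable. The tangent inequality for the concave function at $\theta=0$ is exactly $1$-smoothness.

It follows that $\varphi^*$ is $1$-strongly convex. The bounds $\sigma\le\varphi\le\sigma+\varphi(0)$ show that its domain is $\mathcal X$, and that $-\varphi(0)\le\varphi^*\le0$ there. Consequently $\nabla\varphi\in\mathcal X$ and $\Gamma\le\varphi(0)$. So $\varphi(0)=\Gamma$, and $\varphi^*$ attains the infimum. ∎

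## Appendix B. Omitted Details in Section 3

We use Khintchine's inequality in the form $\mathbb E|\epsilon_1+\dots+\epsilon_r|\ge\sqrt{r/2}$.

*Proof of Theorem 4.* For part 1, random signs along a diameter give $V_T\ge D\sqrt{T/8}$. Let $L=\sqrt8\,\Gamma/D$. Whenever $A_T\ge L\sqrt T$, we have $A_T\mathcal R_T(A_T)\ge A_TV_T\ge\Gamma T$.

For the remaining $T$, fix $\delta\in(0,\Gamma)$ and apply Theorem 11 with $\eta=(\Gamma-\delta)/(A_T+C+1)$. Its first alternative is impossible for an algorithm with alternating regret at most $A_T$. Since $A_T\to\infty$ and $A_T^2\le L^2T$, the second gives
$$\frac{A_T\mathcal R_T(A_T)}T\ge\Gamma-\delta-\frac{\delta L^2}{2(\Gamma-\delta)}-o(1).$$
Letting $\delta\to0$ proves part 1.

For part 2, apply Corollary 7 with $\eta=(\Gamma+\delta)/A_T$, which tends to zero. This gives $\mathcal R_T(A_T)\le A_T/2+(1+o(1))(\Gamma+\delta)T/A_T$. Here $A_T=o(T/A_T)$, and $\delta$ is arbitrary.

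For part 3, apply Corollary 9 for large $T$ with
$$\gamma=\sqrt{\frac{\log T}{A_T}},\qquad\eta=\frac\Gamma{A_T-d\sqrt{A_T\log T}-2D}.$$
The resulting alternating regret bound is exactly $A_T$. Since $\gamma\to0$ and $\eta=(1+o(1))\Gamma/A_T$, the standard regret bound is $(1+o(1))\Gamma T/A_T$. ∎

*Proof of Theorem 5.* The upper bounds follow from Corollary 10, with $\eta=(\log d)/A$ and $\eta=(d\log T)/(A-4)$ respectively.

For the lower bounds, let $k=\lfloor\log_2d\rfloor$ in the expert problem. Let $k=d$ on the cube, which we equip with the $\ell_\infty$ norm so that linear losses take values in $[-1,1]$. In both cases $D=2$, and the hypotheses imply $A\ge k$ and $T\ge k$.

We claim that $V_{kr}\ge k\sqrt{r/2}$ for every integer $r\ge1$. On the cube, give each coordinate in turn $r$ independent random signs. The learner's expected gain is zero, and the best vertex gains at least $k\sqrt{r/2}$ in expectation. For experts, identify $2^k$ of them with the vertices of $[-1,1]^k$ and give the others zero gain.

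Take $r=\lceil32(A+2)^2/k^2\rceil$, so that $r\le289A^2/k^2$. If $kr\le T$, Theorem 12 gives
$$4(A+2)\le V_{kr}\le2(A+2)+\frac{4krR}T,$$
and so $R\ge kT/(578A)$. If $kr>T$, then $A\ge\sqrt{kT}/17$, and
$$R\ge V_T\ge k\sqrt{\lfloor T/k\rfloor/2}\ge\frac{\sqrt{kT}}2\ge\frac{kT}{34A}.$$
In both cases $R=\Omega(kT/A)$. ∎
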